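# The Cost of Inference-Time Distributional Control of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering a generative model by a reward on its output distribution leads to a target defined by a mean-field fixed point. Existing particle methods approach this target as the batch grows, and they return dependent samples. We determine how much harder the task is than steering by a pointwise reward. Consider any concave quadratic reward of strength $\lambda$, such as a squared maximum mean discrepancy, a kernel diversity penalty or a least-squares ensemble fit. We show that $(n+\lambda)\,\mathrm{polylog}(n\lambda/\delta)$ pointwise-steered draws suffice to produce $n$ outputs whose joint law is within total variation $\delta$ of $n$ independent draws from the target. The bound holds for every base model, in every dimension and at every strength. We prove that $\Omega(n+\lambda/\log\lambda)$ draws are necessary, and that fitting a model and then sampling from it can require $\Omega(n\sqrt\lambda)$. The upper bound extends to well-conditioned analytic rewards.

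## 1 Introduction

**Inference-Time Steering.** A pretrained diffusion or flow model defines a law $p$. Given a reward $r$ on individual samples, Feynman–Kac methods target the tilt $p_r\propto e^rp$ without retraining (Wu et al., 2023; Skreta et al., 2025).

**Distributional Rewards.** Calibration and diversity are properties of the whole output law. Howard and Nüsken (2026) treat them by targeting
$$\mu^*=\arg\max_\mu \mathcal J(\mu),\qquad \mathcal J(\mu)=\mathcal R(\mu)-\mathrm{KL}(\mu\|p).\tag{1}$$
The maximiser is a tilt of $p$ whose potential depends on $\mu^*$ itself. They construct a weighted particle system and prove that it converges, without a rate, as the number of particles grows. They identify its reliance on resampling, which produces near-duplicate outputs, as its main limitation.

This leaves a basic question: *given pointwise steering, what does an ensemble of $n$ independent samples from $\mu^*$ cost?* Estimating the potential and then sampling leaves a common error in all the outputs. Selecting $n$ particles from a larger interacting system leaves correlations between them. Either way, one expects to pay $n$ times a factor that grows with the strength of the reward. We show that, up to logarithms, the two costs add.

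**Contributions.**

- We determine the cost for concave quadratic rewards to be $\widetilde\Theta(n+\lambda)$, with polylogarithmic dependence on the accuracy (Theorem 3.1). The lower bound allows arbitrary, adaptively chosen pointwise rewards.
- We extend the upper bound to well-conditioned analytic functions of a feature mean (Theorem 3.2).
- We show that no method which freezes a fitted model or a fitted reward can attain this cost (Theorem 4.2).

## 2 Background: Pointwise Steering as an Oracle

Let $p$ be an unknown probability measure on a standard Borel space $\mathcal X$, and write $\mu(f)=\int f\,d\mu$. A *call* submits a bounded measurable $r$ and receives a fresh draw from $p_r$. For a diffusion model, this is one output of a pointwise steering method. We count calls and leave other computation unrestricted. If each call has total variation error at most $\delta'$, an algorithm making $Q$ calls incurs an additional error of at most $Q\delta'$.

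**Quadratic Rewards.** Let $\phi$ be a known measurable map into the unit ball of a separable Hilbert space, let $r_0$ be a known bounded function, and let $\lambda\ge1$. We consider
$$\mathcal R(\mu)=\mu(r_0)-\tfrac\lambda2\|\mu(\phi)\|^2.\tag{2}$$
For a positive semidefinite kernel bounded by one, this includes $-\frac\lambda2\mathrm{MMD}^2(\mu,\nu)$ and the repulsive energy used by Corso et al. (2024). It also includes least-squares fits of bounded ensemble averages, such as electron densities.

**The Implicit Tilt.** We absorb $r_0$ into $p$, and write $\theta(x)=\langle\theta,\phi(x)\rangle$ and $m(\theta)=p_\theta(\phi)$. The function $\|\theta\|^2/(2\lambda)+\log p(e^{\theta})$ has Hessian between $I/\lambda$ and $2I$. Its minimiser satisfies
$$\theta^*=-\lambda\, m(\theta^*).\tag{3}$$
Expanding the square gives
$$\mathcal J(p_{\theta^*})-\mathcal J(\mu)=\mathrm{KL}(\mu\|p_{\theta^*})+\tfrac\lambda2\|\mu(\phi)-m(\theta^*)\|^2,\tag{4}$$
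so $\mu^*=p_{\theta^*}$.

## 3 A Near-Optimal Sampler for Distributional Control

### 3.1 The Cost of Distributional-Reward Tilting

Let $\mathsf Q(n,\lambda,\delta)$ be the least number with the following property. For every $(\mathcal X,\phi,r_0)$ there is an algorithm which, for every $p$, makes at most that many calls and returns $X_1,\dots,X_n$ with
$$\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_n),(\mu^*)^{\otimes n}\big)\le\delta .$$
Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 3.1 (Cost of Distributional Control).** *For all $n\ge1$, $\lambda\ge1$ and $0<\delta\le1/4$,*
$$c\Big(n+\frac{\lambda}{\log 2\lambda}\Big)\le \mathsf Q(n,\lambda,\delta)\le C\,(n+\lambda)\log^{17}\frac{n\lambda}{\delta}.$$

In particular, $\lambda$ independent samples cost about as much as one in the worst case. We have not optimised the exponent.

**Theorem 3.2 (Non-Quadratic Rewards).** *Let $\mathcal R(\mu)=\mu(r_0)-\lambda F(\mu(\phi))$, where $\phi$ maps into the unit ball of $\mathbb R^d$. Suppose that $\alpha I\preceq\nabla^2F\preceq I$ on this ball. Suppose also that $\nabla F$ extends holomorphically to its $\alpha$-neighbourhood in $\mathbb C^d$, with norm at most $1/\alpha$. Then $C_\alpha(n+\lambda)\log^C(n\lambda/\delta)$ calls suffice for the same guarantee, where $C_\alpha$ depends only on $\alpha$.*

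We now describe the sampler for (2). By Appendix A.2, we may assume that $\phi$ takes values in $\mathbb R^d$, provided that no bound depends on $d$. Fix an integer $\ell\ge C_0\log(4n\lambda)$, and put
$$\varepsilon=\ell^{-3},\quad \kappa=4\ell/\varepsilon,\quad \gamma=\ell^{-9},\quad T=\lceil2\lambda\ell/\gamma\rceil,\quad N=\lceil(n+\lambda)\ell^{12}\rceil .$$
A quantity is *negligible* if it is at most $C(n\lambda\ell)^Ce^{-c\ell}$. The constant $C_0$ is chosen last and is large. Taking $\ell=\lceil C_0\log(n\lambda/\delta)\rceil$ then makes a negligible error smaller than $\delta/2$. We write $\mathrm{clip}_a$ for projection onto $[-a,a]$.

### 3.2 A Pilot Tilt from Complex Weights

We first need an approximation to $\theta^*$ that is accurate at all but a negligible fraction of points. A small average error is not enough, because it may be concentrated on rare modes that an ensemble of size $n$ will contain. We use a stochastic gradient method whose noise causes almost no bias when it passes through the nonlinearity.

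Define $c_1,\dots,c_\ell\in\mathbb C$ by $\prod_j(1+c_ju)=\sum_{k\le\ell}u^k/k!$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. Starting from $z_0=0$, draw $y_1,\dots,y_\ell$ from $p_{\operatorname{Re}z_t}$ at each step and set
$$z_{t+1}=\Big(1-\frac\gamma\lambda\Big)z_t-\gamma\,\frac{\sum_jc_j\omega_j\phi(y_j)}{\sum_jc_j\omega_j},\qquad \omega_j=\exp\big(i\,\mathrm{clip}_{1/50}\operatorname{Im}z_t(y_j)\big).\tag{5}$$
Only real rewards are submitted to the oracle.

**Proposition 3.3 (Pilot).** *Except with negligible probability, $\theta_0=\operatorname{Re}z_T$ satisfies*
$$\|\theta_0-\theta^*\|\le\sqrt\lambda,\qquad \int e^{\kappa|\theta_0(x)-\theta^*(x)|}\,\mu^*(dx)\le e^{2\ell}.\tag{6}$$

### 3.3 Idealised Dynamics

Put $q=p_{\theta_0}$, $\tilde\phi=(\phi,1)$ and $\Lambda_0=\mathrm{diag}(I/\lambda,0)$. From $N$ fresh draws $y_j\sim q$, form $\hat H=\Lambda_0+N^{-1}\sum_j\tilde\phi(y_j)\tilde\phi(y_j)^\top$. Define the known quantities
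$$\chi=\hat H^{-1/2}\tilde\phi,\qquad \Lambda=\hat H^{-1/2}\Lambda_0\hat H^{-1/2},\qquad b=\hat H^{-1/2}(-\theta_0/\lambda,1),$$
and write $\eta[x]=\langle\eta,\chi(x)\rangle$. Let $\eta^*=\hat H^{1/2}(\theta^*-\theta_0,c^*)$, with $c^*$ chosen so that $\mu^*=e^{\eta^*[\cdot]}q$. Equation (3) and normalisation become
$$\Lambda\eta^*+q\big(\chi e^{\eta^*[\cdot]}\big)=b.\tag{7}$$

We split the exponential into its linear part and a small remainder. With $\sigma=\varepsilon/\sqrt\ell$ and $G\sim\mathsf N(0,1)$, let
$$g(u)=e^{\mathrm{clip}_{4\varepsilon}u-\sigma^2/2}-1-\mathrm{clip}_{4\varepsilon}u,\qquad \rho(h)=\mathbb E\,g(h+\sigma G).$$
Write $H=\Lambda+q(\chi\chi^\top)=I-\Delta$. The idealised iteration is
$$\eta_0=0,\qquad\eta_{k+1}=H^{-1}B(\eta_k),\qquad B(\eta)=b-q\big(\chi\,(1+\rho(\eta[\cdot]))\big).\tag{8}$$

**Proposition 3.4.** *Assume (6). Except with negligible probability over $\hat H$:*

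1. *$\|\chi\|^2\le6\lambda$, $\|\Delta\|\le1/4$ and $\|\Delta\|_F\le12\lambda$;*
2. *$|\eta^*[x]|\le3\varepsilon$ outside a set of negligible $(q+\mu^*)$-measure;*
3. *$\|\eta_k\|\le5$ for all $k$, and $\|\eta_\ell-\eta^*\|$ is negligible.*

From now on we condition on $\theta_0$ and $\hat H$ with these properties, so the vectors $\eta_k$ are deterministic.

### 3.4 Method

The budget does not allow us to estimate $\eta_k$ to negligible error. Instead we maintain a random vector with law $\mathsf N(\eta_k,s^2I)$, where $s^2=2\ell/N$. Its error has a known law, which lets us remove the dependence that the error would otherwise create.

**Independent Labels.** Given $W\sim\mathsf N(\eta,s^2I)$, draw $n_1=\lceil(n+\lambda)\ell^{7/2}\rceil$ fresh points $y_j\sim q$. Let $\mathbf G$ be the Gram matrix of the vectors $\chi(y_j)$. Provided that $s^2\mathbf G\preceq\sigma^2I$, set
$$(l_j)_j=(W[y_j])_j+\mathsf N(0,\sigma^2I-s^2\mathbf G).\tag{9}$$
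Given the points, the labels $l_j$ are independent with laws $\mathsf N(\eta[y_j],\sigma^2)$.

**Gaussian Observations of a Mean.** The next tool passes from independent samples back to a Gaussian vector.

**Proposition 3.5.** *Let $M\ge1$ and $0<\delta'\le1/2$. There is a procedure $\mathrm{Gauss}$ that uses at most $CM\log^2(M/\delta')$ independent copies of a random vector $Y$. Whenever $\|Y\|\le M$ and $\mathbb EYY^\top\preceq MI$, its output is within total variation $\delta'$ of $\mathsf N(\mathbb EY,I)$.*

**The Update.** For a known vector $w$, let $q_w\propto(1+w[\cdot]^2)q$, which is another pointwise tilt of $p$. Draw from $q_w$ repeatedly, stopping after a draw $y$ with probability $1/(1+w[y]^2)$, and after $\ell$ draws at the latest. Let $\hat Z$ be the number of draws. Independently take $y'\sim q$, $y''\sim q_w$ and $\beta\sim\mathrm{Bernoulli}(\varepsilon^4)$, and set
$$Y_w=\sqrt N\Big(\chi(y')+\hat Z\,\frac{w[y'']}{1+w[y'']^2}\,\chi(y'')+\beta\varepsilon^{-4}g(l)\,\chi(y)\Big).\tag{10}$$
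Here $(y,l)$ is the next unused labelled point. It is consumed only when $\beta=1$. Labels are needed rarely because $g$ is small, and this keeps the cost from growing between iterations.

Define real numbers $a_j$ by $\sum_{j\ge0}a_ju^j=(2\ell-\sum_{j<\ell}u^{2j})^{1/2}$. Draw one vector $G\sim\mathsf N(0,I)$, put $w_\ell=0$, and for $j=\ell-1,\dots,0$ compute
$$w_j=(I-\Lambda)w_{j+1}+b+N^{-1/2}\big(a_jG-\mathrm{Gauss}(Y_{w_{j+1}})\big),\tag{11}$$
with $M=CN$ and $\delta'=e^{-\ell}$. This sums the Neumann series for $H^{-1}$. The terms $a_jG$ cancel the dependence of the output covariance on the unknown matrix $H$.

**Proposition 3.6 (Update).** *If the labels are generated from $W\sim\mathsf N(\eta_k,s^2I)$, then $w_0$ is within negligible total variation of $\mathsf N(\eta_{k+1},s^2I)$. The update makes at most $CN\ell^4$ calls.*

> **Algorithm 1: Independent Samples from a Distributional Tilt**
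>
> 1. **Pilot.** Run (5), then form $\hat H$.
> 2. **Initialisation.** Draw $W\sim\mathsf N(0,s^2I)$.
> 3. **Updates.** Repeat $\ell$ times: label fresh points by (9), run (11), and replace $W$ by $w_0$.
> 4. **Selection.** Label fresh points by (9). Accept each $(y,l)$ with probability $\frac12\exp(\mathrm{clip}_{4\varepsilon}l-\sigma^2/2)$, and return the first $n$ accepted points.
>
> If a step cannot be completed, return arbitrary points.

## 4 Lower Bounds

The first result is the lower half of Theorem 3.1. The term in $\lambda$ is needed even for one sample at constant accuracy.

**Proposition 4.1.** *We have $\mathsf Q(n,\lambda,1/4)\ge n$ and $\mathsf Q(1,\lambda,1/4)\ge c\lambda/\log2\lambda$.*

A *fitting method* makes at most $Q$ calls and then freezes a law $\hat\mu$. This may be an explicit measure, as in fine-tuning, or the tilt $p_{\hat r}$ for a learned reward $\hat r$.

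**Theorem 4.2 (Fitting Costs More than Sampling).** *For each $\lambda\ge256$ there is a reward of the form (2) for which every fitting method satisfies the following.*

1. *If $0<\delta\le c$ and, for every $p$, $\mathrm{TV}(\hat\mu,\mu^*)\le\delta$ with probability at least $2/3$, then $Q\ge c\lambda/\delta^2$.*
2. *If $n\ge C\sqrt\lambda$ and, for every $p$, $\mathrm{TV}(\mathbb E[\hat\mu^{\otimes n}],(\mu^*)^{\otimes n})\le1/4$, then $Q\ge cn\sqrt\lambda$.*

Part 2 uses the same error criterion as Theorem 3.1. At $n=\lambda$, fitting requires order $\lambda^{3/2}$ calls, while Algorithm 1 uses $\widetilde O(\lambda)$.

## 5 Discussion

**Limitations.** These results are theoretical, and the logarithmic factors are too large for direct use. They concern the reduction to pointwise steering, which can itself be computationally hard (Moitra et al., 2026). The lower bounds do not apply to methods that inspect the score network. We do not bound the computation between calls. Our reward classes do not include entropy or Wasserstein rewards.

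**Conclusion and Future Directions.** For concave quadratic rewards, self-consistency adds about $\lambda$ pointwise-steered draws to the cost of an entire ensemble. Independence and high accuracy cost only logarithmic factors. Natural next questions are whether this holds for all smooth concave rewards, and how few sequential rounds of calls suffice.

# Appendix

Appendix A covers related work and preliminary facts. Appendix B contains the proofs.

## A Background

### A.1 Related Work

**Mean-Field Particle Approximations.** Kook et al. (2024) sample mean-field minimisers through an $N$-particle Gibbs measure. Under suitable conditions, $n$ of its particles have relative entropy $O(n^2/N^2)$ from the product law (Lacker, 2022; Ren and Wang, 2024). In $d$-dimensional Gaussian examples the order is $dn^2/N^2$ (see Zhang, 2026), so $N$ must be of order $n\sqrt d/\delta$. The closest recent work is Sharrock et al. (2026), who reduce the one-particle bias from $N^{-1}$ to $N^{-2}$ for smooth convex functions of a feature mean. These works treat objectives outside our classes, but their costs are polynomial in $1/\delta$, and they do not determine the optimal dependence on the strength.

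**Iterated Pointwise Tilting.** Particle dual averaging (Nitanda et al., 2021) and entropic fictitious play (Chen et al., 2023) solve (1) through a sequence of pointwise tilts. Recursion (5) has the same structure, with different weights. Sampling from the final tilt of such a scheme is subject to Theorem 4.2.

**Techniques.** Cancelling bias with complex noise goes back to Stefanski (1989). The $c_j$ are the negative reciprocals of the zeros studied by Szegő (1924), and their power-sum identities are classical. Converting samples into a Gaussian observation is the theme of asymptotic equivalence (Nussbaum, 1996). Chen et al. (2026) give high-accuracy samplers with stochastic gradients. Their cost scales with the squared norm of the noise, which would be $M^2$ in Proposition 3.5. Our proof of that proposition uses Poisson auxiliary variables (Zhang and De Sa, 2019), with an entropy contraction in the spirit of Chen et al. (2022). The Gaussian splitting in (9) is a standard device (see Brennan et al., 2018). Theorem 4.2 uses Assouad's method.

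### A.2 Preliminaries

**Reduction to Finite Dimension.** Take an orthonormal basis $(e_j)$ and independent signs $\varsigma_{ij}$. Define $\phi^d(x)$ by projecting the vector $(d^{-1/2}\sum_j\varsigma_{ij}\langle\phi(x),e_j\rangle)_{i\le d}$ onto the unit ball, with divergent sums set to zero. Let $k$ and $k_d$ be the kernels of $\phi$ and $\phi^d$. A second-moment bound gives $\mathbb E|k_d(x,y)-k(x,y)|\le C/\sqrt d$ for all $x,y$. Both maximisers have density at most $e^{2\lambda}$ with respect to $p$. By (4),
$$\mathbb E\,\mathrm{KL}(\mu_d^*\|\mu^*)\le C\lambda e^{4\lambda}/\sqrt d,$$
uniformly in $p$. A large enough $d$ therefore changes the $n$-fold product by at most $\delta/2$ in expected total variation.

**Cited Inequalities.** We use the following facts.

- If $-\log\pi$ has Hessian at least $I/2$, then $\mathrm{KL}(\nu\|\pi)\le\nu(\|\nabla\log(\nu/\pi)\|^2)$. Multiplying $\pi$ by a function with values in $[1/2,1]$ and renormalising costs a constant factor in this log-Sobolev inequality (Bakry et al., 2014).
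- A Hilbert-valued martingale with $k$ increments of norm at most $a$ moves by $t$ or more with probability at most $2e^{-t^2/(2ka^2)}$ (Pinelis, 1994).
- For a fixed Hermitian $A$ and a random Hermitian $X$, $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$ (Tropp, 2011).

**Lemma A.1.** *Let $A_1,\dots,A_k$ be adapted positive semidefinite matrices with trace at most $R$. Put $S=\sum_jA_j$ and $\bar S=\sum_j\mathbb E_{j-1}A_j$. With probability at least $1-4ke^{-\ell}$,*
$$\pm(S-\bar S)\preceq \bar S/10+10R\ell I.$$

*Proof.* Take $R=1$ and $u=\pm1/10$, and let $X=uS-(e^u-1)\bar S$. Convexity gives $\log\mathbb E_{j-1}e^{uA_j}\preceq(e^u-1)\mathbb E_{j-1}A_j$. Iterating the trace inequality gives $\mathbb E\operatorname{tr}(e^X-I)\le0$, and hence $\mathbb E\operatorname{tr}(e^X-I-X)\le k$. The matrix $e^X-I-X$ is positive semidefinite, so $\mathbb P(X\not\preceq\ell I)\le k/(e^\ell-1-\ell)$. Rearranging $X\preceq \ell I$ for both signs of $u$ gives the claim. ∎

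**Lemma A.2.** *We have $\sum c_j=1$ and $\sum|c_j|\le5$. Let $S=\sum_jc_j(Y_j-\mathbb EY_j)$ for bounded i.i.d. complex vectors $Y_j$. Let $f$ be a vector-valued holomorphic map, of norm at most $R$, on an open set that almost surely contains $\{uS:|u|\le2\}$. Then $\|\mathbb Ef(S)-f(0)\|\le R2^{-\ell}$.*

*Proof.* For $|u|\le\ell/5$,
$$\sum_{k>\ell}|u|^k/k!\le\tfrac54(e/5)^{\ell+1}<e^{-\ell/5}\le|e^u|.$$
The truncated exponential therefore has no zero in this disc, so $|c_j|\le5/\ell$. Its logarithm is $u+O(u^{\ell+1})$, which gives $\sum c_j=1$ and $\sum c_j^k=0$ for $2\le k\le\ell$.

For every $v$, the cumulants of $\langle v,S\rangle$ of orders $1,\dots,\ell$ thus vanish. Hence $\mathbb ES^{\otimes k}=0$ for these orders, and the corresponding Taylor coefficients of $u\mapsto f(uS)$ have mean zero. By Cauchy's estimate, the higher coefficients sum to at most $R2^{-\ell}$ in norm. ∎

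## B Proofs

### B.1 Proof of Proposition 3.3

Let $\Gamma(z)=(1-\gamma/\lambda)z-\gamma m(z)$. Define the noiseless path by $\bar\theta_0=0$ and $\bar\theta_{t+1}=\Gamma(\bar\theta_t)$. Strong convexity gives $\|\bar\theta_T-\theta^*\|\le\lambda e^{-2\ell}$. Put
$$\bar\mu_t=p_{\bar\theta_t},\qquad H_t=\mathrm{Cov}_{\bar\mu_t}(\phi)+I/\lambda,\qquad |a|_t=\|H_t^{1/2}a\|,$$
$$\mathcal N_t(z)=\log\int e^{\kappa|z(x)-\bar\theta_t(x)|}\,\bar\mu_t(dx),\qquad\Omega_t=\{z\in\mathbb C^d:\mathcal N_t(z)<2\ell\}.$$
The function $\mathcal N_t$ is convex and $\kappa$-Lipschitz, and $\mathcal N_t(\operatorname{Re}z)\le\mathcal N_t(z)$.

**Step 1: Contraction on $\Omega_t$.** For $z\in\Omega_t$ and $h=z-\bar\theta_t$, we have
$$\int_{|h(x)|>\varepsilon}e^{|h(x)|}\,\bar\mu_t(dx)\le e^{2\ell-(\kappa-1)\varepsilon}\le e^{-\ell}.\tag{12}$$
Thus $\bar\mu_t(e^h)=1+O(\varepsilon)$. The complex measure $p_z=e^h\bar\mu_t/\bar\mu_t(e^h)$ is well defined, $|p_z|\le2p_{\operatorname{Re}z}$, and $m$ is holomorphic on $\Omega_t$. Moreover, $p_z$ equals $(1+O(\varepsilon))\bar\mu_t$ plus a measure of total variation $O(e^{-\ell})$.

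Insert this decomposition in
$$\langle a,m'(z)a'\rangle=\tfrac12\iint(a(x)-a(y))(a'(x)-a'(y))\,p_z(dx)\,p_z(dy),$$
and use $\|a\|^2\le\lambda|a|_t^2$. The result is
$$\Gamma'(z)=I-\gamma H_t-\gamma E,\qquad\|H_t^{-1/2}EH_t^{-1/2}\|\le C\varepsilon+C\lambda e^{-\ell}\le\tfrac14,\tag{13}$$
where $E$ is complex symmetric. Applied at $\operatorname{Re}z$, it also gives
$$\iint|a(x)-a(y)|^2\,p_{\operatorname{Re}z}(dx)\,p_{\operatorname{Re}z}(dy)\le3|a|_t^2.\tag{14}$$
Since $\|H_t\|\le2$, every $E$ obeying the bound in (13) satisfies
$$\|(I-\gamma H_t-\gamma E)a\|^2\le\|a\|^2-\tfrac32\gamma|a|_t^2+4\gamma^2|a|_t^2\le\|a\|^2-\gamma|a|_t^2.\tag{15}$$
This includes averages of $\Gamma'$ along segments, so $\Gamma$ is $1$-Lipschitz on $\Omega_t$.

**Step 2: The noise.** Let $\mathbb E_t$ denote conditioning on the first $t$ batches. Suppose that $z_t\in\Omega_t$, and let $\xi_t=z_{t+1}-\Gamma(z_t)$. We claim that
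$$\|\xi_t\|\le8\gamma,\qquad \mathbb E_t\xi_t\xi_t^*\preceq C\gamma^2H_t,\qquad\|\mathbb E_tf(\xi_t)-f(0)\|\le2^{-\ell},\tag{16}$$
where $f$ is any holomorphic $1$-Lipschitz map on the ball of radius $40\gamma$.

The denominator in (5) is within $1/10$ of $1$, and $\|m(z_t)\|\le2$. This gives the first bound. It also gives
$$|\langle a,\xi_t\rangle|^2\le C\gamma^2\sum_j|c_j|\,|a(y_j)-p_{z_t}(a)|^2,$$
so the second bound follows from (14).

For the third, let $(A_1,A_2)$ be the mean of $Y_j=(\omega_j\phi(y_j),\omega_j)$, and form $S=(S_1,S_2)$ as in Lemma A.2. Then
$$\xi_t=\gamma m(z_t)-\gamma\,\frac{A_1+S_1}{A_2+S_2},\qquad\|S_1\|\le10,\quad|S_2|\le\tfrac15,\quad|A_2-1|\le\tfrac1{50}.$$
Replacing $S$ by $uS$, with $|u|\le2$, keeps this expression below $39\gamma$ in norm. At $S=0$ it is $O(\gamma e^{-\ell})$, because (12) bounds the probability of clipping. Lemma A.2, applied to $f-f(0)$ composed with this expression, proves the claim.

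**Step 3: Stopping.** For a sequence $\zeta=(\zeta_s)_{s<T}$, define $u_0(\zeta)=0$ and $u_{t+1}(\zeta)=\Gamma(u_t(\zeta))+\zeta_t$. Call $\zeta$ *admissible* if $\mathcal N_t(u_t(\zeta))\le\ell$ for all $t\le T$. Measure distances between sequences by $\sum_s\|\zeta_s-\zeta_s'\|$. By Step 1 and induction, on the ball of radius $\ell/\kappa>50\gamma$ about an admissible sequence, each $u_t$ takes values in $\Omega_t$ and is holomorphic and $1$-Lipschitz.

For fixed $t$, consider the backward recursion
$$\psi_t=v,\qquad\psi_s=(I-\gamma H_s)\psi_{s+1}+\sqrt\gamma\,H_s^{1/2}f_s,\tag{17}$$
with forcing vectors $f_0,\dots,f_{t-1}$. Let $L_{s,t}$ be the deterministic real matrix that maps $(v,f_0,\dots,f_{t-1})$ to $\psi_{s+1}$. Expanding the square gives
$$\|\psi_s\|^2\le\|\psi_{s+1}\|^2-\tfrac\gamma2|\psi_{s+1}|_s^2+3\|f_s\|^2.$$
Hence $\|L_{s,t}\|^2\le3$ and $\gamma\sum_{s<t}L_{s,t}^\top H_sL_{s,t}\preceq6I$. Define
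$$\Sigma_t(\zeta)=\sum_{s<t}L_{s,t}^\top\zeta_s\zeta_s^*L_{s,t}.$$

Write $\xi^{<s}=(\xi_0,\dots,\xi_{s-1},0,\dots,0)$. Let $\tau$ be the first $s\le T$ at which $\xi^{<s}$ is inadmissible or $\max_t\|\Sigma_t(\xi^{<s})\|>C_1\gamma$. Set $\tau=\infty$ if there is no such $s$. From now on, $\zeta_s=\xi_s\mathbf 1\{s<\tau\}$. The bounds (16) apply whenever $s<\tau$. Always, $\zeta$ is within $8\gamma$ of an admissible sequence, and $\|\Sigma_t(\zeta)\|\le C_1\gamma+192\gamma^2$.

The summands of $\Sigma_t(\zeta)$ have trace at most $192\gamma^2$, and their conditional means sum to at most $C\gamma I$. By Lemma A.1, for a large absolute constant $C_1$,
$$\max_t\|\Sigma_t(\zeta)\|\le C_1\gamma\quad\text{except with negligible probability.}\tag{18}$$

**Step 4: The total influence of the noise.** Let $\zeta^{[s]}$ be $\zeta$ with its $s$th entry replaced by zero. Put $u_r=u_r(\zeta)$ and $D_r^s=u_r-u_r(\zeta^{[s]})$. We claim that, surely,
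$$\Theta:=\max_{t\le T}\ \sup_{v\in\mathbb R^d,\ \|v\|\le1}\ \sum_s|\langle v,D_t^s\rangle|^2\le C\gamma.\tag{19}$$

We have $D_r^s=0$ for $r\le s$, and $D_{s+1}^s=\zeta_s$. By (15), $\|D_r^s\|\le8\gamma$ and $\gamma\sum_{s<r<T}|D_r^s|_r^2\le64\gamma^2$.

Fix $t$ and $v$, and define $\psi_t=v$ and $\psi_r=\Gamma'(u_r)\psi_{r+1}$. By (15), $\gamma\sum_{r<t}|\psi_{r+1}|_r^2\le1$. By (13), this sequence solves (17) with $\sum\|f_r\|^2\le1/16$. Therefore
$$\sum_{s<t}|\langle\psi_{s+1},\zeta_s\rangle|^2\le2\|\Sigma_t(\zeta)\|\le C\gamma.\tag{20}$$
This bound is pathwise, so the dependence of $\psi$ on later noise is harmless.

Since $\Gamma'$ is symmetric, telescoping gives $\langle v,D_t^s\rangle=\langle\psi_{s+1},\zeta_s\rangle+R_s$ for $s<t$, where
$$R_s=\sum_{s<r<t}\langle\psi_{r+1},D_{r+1}^s-\Gamma'(u_r)D_r^s\rangle .$$
Write $\partial_ja=a(x_0)-a(x_j)$. The second derivative of $m$ is
$$\langle a,m''(z)(D,D)\rangle=\int\partial_1a\;\partial_2D\;\partial_3D\;dp_z^{\otimes4}.$$
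On the segment from $u_r$ to $u_r-D_r^s$ we have $|p_z|\le3q_r$, where $q_r=p_{\operatorname{Re}u_r}$. Taylor's formula and Cauchy–Schwarz give
$$|R_s|^2\le C\Big(\gamma\sum_{r<t}\int|\partial_1\psi_{r+1}|^2|\partial_2D_r^s|^2\,dq_r^{\otimes4}\Big)\Big(\gamma\sum_{r<t}\int|\partial_3D_r^s|^2\,dq_r^{\otimes4}\Big).$$
By (14), the second factor is at most $C\gamma^2$. Also $\sum_s|\partial_2D_r^s|^2\le4\Theta$ pointwise. Summing over $s$ and using (14) again gives $\sum_s|R_s|^2\le C\gamma^2\Theta$. With (20), we obtain $\Theta\le C\gamma+C\gamma^2\Theta$, which proves (19).

**Step 5: Concentration.** Fix $t$, and let $V_s=\mathbb E_su_t(\zeta)$. Remove the entries of $\zeta$ one at a time, from last to first, using the third bound in (16). Step 3 supplies the required holomorphy, also when entry $s$ has been set to zero. We obtain
$$\|V_s-u_t(\zeta^{<s})\|\le T2^{-\ell},\qquad\|\mathbb E_{s+1}u_t(\zeta^{[s]})-u_t(\zeta^{<s})\|\le T2^{-\ell}.$$
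Thus $V_{s+1}-V_s$ differs from $\mathbb E_{s+1}D_t^s$ by at most $2T2^{-\ell}$. In particular, its norm is at most $9\gamma$.

By (19) and Jensen's inequality, $\mathbb E_s|\langle v,V_T-V_s\rangle|^2\le C\gamma$ for all $s$ and all real $v$ with $\|v\|\le1$. By Doob's inequality, after any stopping time the martingale $\langle v,V_s\rangle$ moves by more than $C\sqrt\gamma$ with probability at most $1/2$. Iterating gives
$$\mathbb P\big(\max_s|\langle v,V_s-V_0\rangle|>Cj\sqrt\gamma\big)\le2^{-j}.$$
Since $\kappa\sqrt\gamma=4/\sqrt\ell$ is small,
$$\mathbb E\exp\big(\kappa\max_s|\langle v,u_t(\zeta^{<s})-\bar\theta_t\rangle|\big)\le2.$$

Take $v=\phi(x)$, integrate against $\bar\mu_t$, and apply Markov's inequality for each $t$. With probability at least $1-2Te^{-\ell}$, every $\zeta^{<s}$ is admissible. If $\tau\le T$ then $\zeta=\xi^{<\tau}$, so this event and (18) together force $\tau=\infty$. In that case $z_T=u_T(\zeta)$ and $\mathcal N_T(\theta_0)\le\ell$.

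Finally, $T\gamma^2\le3\lambda\ell^{-8}$. Pinelis's inequality, with $t=T$, gives $\|V_T-V_0\|\le\sqrt\lambda/2$ except with negligible probability. Replacing $\bar\theta_T$ by a vector $\theta'$, and $\bar\mu_T$ by $p_{\theta'}$, changes $\mathcal N_T$ by at most $(\kappa+2)\|\theta'-\bar\theta_T\|$. Taking $\theta'=\theta^*$ proves (6). ∎

**Remark B.1.** The last paragraph also proves (6) with $(\theta^*,\mu^*)$ replaced by $(\theta',p_{\theta'})$, for any $\theta'$ within $\ell^{-6}$ of $\theta^*$.

### B.2 Proof of Proposition 3.4

**Part 1.** For any probability measure $\nu$, any $a\in\mathbb R^d$ and any $a_0\in\mathbb R$, we have $a_0^2\le2\nu((a(\cdot)+a_0)^2)+2\|a\|^2$. Hence $\Lambda_0+\nu(\tilde\phi\tilde\phi^\top)\succeq I/(3\lambda)$. This applies to $\hat H$ and to $\tilde H=\Lambda_0+q(\tilde\phi\tilde\phi^\top)$, and it gives $\|\chi\|^2\le6\lambda$.

Lemma A.1, with $R=6\lambda/N$, gives $\|\tilde H^{-1/2}\hat H\tilde H^{-1/2}-I\|\le1/5$ except with negligible probability. It follows that $\|\Delta\|\le1/4$. The matrix $\Delta$ is the difference between the empirical and true means of $\chi\chi^\top$, so $\|\Delta\|_F\le12\lambda$. We also note that $q(\chi\chi^\top)\preceq\frac54I$.

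**Part 2.** By (6), the bound (12) holds for $h=\theta_0-\theta^*$ under $\mu^*$. Therefore $c^*=\log\mu^*(e^h)$ satisfies $|c^*|\le2\varepsilon$. Since $\eta^*[x]=c^*-h(x)$, the claim follows, with exceptional measure at most $3e^{-\ell}$. Moreover, $|\eta^*[x]|\le2\sqrt\lambda$ everywhere.

**Part 3.** We have
$$\langle\eta^*,H\eta^*\rangle=\|\theta^*-\theta_0\|^2/\lambda+q(\eta^*[\cdot]^2)\le2,$$
so $\|\eta^*\|\le2$. The functions $g$ and $\rho$ are bounded by $C\varepsilon^2$ and are $C\varepsilon$-Lipschitz. By Cauchy–Schwarz, the map $H^{-1}B$ has Lipschitz constant at most $C\varepsilon\le1/e$.

For $|h|\le3\varepsilon$, the clipping in $g(h+\sigma G)$ acts only when $|G|>\sqrt\ell$. Thus $|\rho(h)-(e^h-1-h)|\le Ce^{-\ell/4}$. Together with (7) and Part 2, this shows that $\|H^{-1}B(\eta^*)-\eta^*\|$ is negligible. Hence $\|\eta_k-\eta^*\|$ is at most $2e^{-k}$ plus a negligible term. ∎

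### B.3 Proof of Proposition 3.5

Let $L=\lceil C_2\log(M/\delta')\rceil$ with $C_2$ large, and let $K=\lceil ML\rceil$. Write $\bar Y=\mathbb EY$, and let $\hat Y$ be the average of $K$ copies of $Y$. Fix a smooth function $\varphi:\mathbb R\to[-\frac12,\frac12]$ that equals the identity on $[-\frac14,\frac14]$, with $|\varphi'|\le1$ and $|\varphi''|\le C$. Put
$$J_z(y)=1+\varphi(\langle z,y\rangle/K),\qquad U(z)=K\,\mathbb E\varphi(\langle z,Y\rangle/K).$$

**Construction.** Let $P_z$ be the law of a Poisson process $\Pi$ with intensity $KJ_z\,\mathrm{Law}(Y)$. It can be sampled by thinning a $\mathrm{Poisson}(3K/2)$ number of copies of $Y$. Its density with respect to $P_0$ is $e^{-U(z)}\prod_{y\in\Pi}J_z(y)$. Let
$$\mathcal E=\Big\{|\Pi|\le3K,\ \sum_{y\in\Pi}yy^\top\preceq14KMI\Big\}.$$
We abort if more than $3K$ copies are requested or if $\Pi\notin\mathcal E$. By the Poisson tail bound and Lemma A.1 (with $L$ in place of $\ell$), this has probability at most $CKe^{-cL}$, uniformly in $z$.

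Start from $z\sim\mathsf N(0,I)$, and repeat the following sweep $L$ times:

1. Draw $\Pi\sim P_z$.
2. Draw $z$ from the known density proportional to $e^{-\|z+\hat Y\|^2/2}\prod_{y\in\Pi}J_z(y)$.

Return $z+\hat Y$. This uses at most $K+3KL$ copies.

Up to total variation $CKLe^{-cL}$, the procedure is the Gibbs sampler in which $\Pi$ is drawn from $P_z^{\mathcal E}=P_z(\cdot\mid\mathcal E)$. Given $\hat Y$, its stationary $z$-marginal is
$$\pi(z)\propto\pi_1(z)P_z(\mathcal E),\qquad\pi_1(z)\propto e^{-\|z+\hat Y\|^2/2+U(z)}.$$

**The stationary law.** We have $\|\nabla^2U\|\le CM/K\le1/2$, so $\pi_1$ and $\pi$ satisfy log-Sobolev inequalities with absolute constants. For $\nu=\mathsf N(\bar Y-\hat Y,I)$,
$$\mathrm{KL}(\nu\|\pi_1)\le\nu(\|\bar Y-\nabla U\|^2)\le4M^2\,\mathbb P_{z\sim\nu,\,Y}\big(|\langle z,Y\rangle|>K/4\big).$$
For fixed $\|y\|\le M$, the variable $\langle Y,y\rangle$ is bounded by $M^2$ and has variance at most $M^3$. Bernstein's inequality and the Gaussian tail bound show that the last probability, averaged over $\hat Y$, is at most $Ce^{-cL^2}$. Hence $\mathbb E\,\mathrm{TV}(\nu,\pi)\le CKe^{-cL}$.

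**The score is sub-Gaussian.** Let $S=\sum_{y\in\Pi}\nabla_z\log J_z(y)$. For a vector $v$, put $t(y)=\langle v,\nabla_z\log J_z(y)\rangle$, so that $|t(y)|\le2|\langle v,y\rangle|/K$. The Poisson exponential formula and the inequality $e^{t-t^2/2}\le1+t+t^2/2$ give
$$\mathbb E_{P_z}\exp\sum_{y\in\Pi}\big(t(y)-t(y)^2/2\big)\le\exp\big(\langle v,\nabla U(z)\rangle+3\|v\|^2/L\big).$$
On $\mathcal E$ we have $\sum t(y)^2\le56\|v\|^2/L$. Thus $P_z^{\mathcal E}(e^{\langle v,S-\nabla U(z)\rangle})\le2e^{31\|v\|^2/L}$ for every $v$. Centring a sub-Gaussian variable changes only the constant, so
$$P_z^{\mathcal E}\big(e^{\langle v,S-P_z^{\mathcal E}(S)\rangle}\big)\le e^{C\|v\|^2/L}.\tag{21}$$

**Mixing.** Let $f$ be the density of the current law of $\Pi$ with respect to its stationary law. The next $z$ has density $\bar f(z)=P_z^{\mathcal E}(f)$ with respect to $\pi$. The bound on $|\Pi|$ justifies differentiation under the integral. It shows that $\nabla\log\bar f$ is the difference between the means of $S$ under $fP_z^{\mathcal E}/\bar f$ and under $P_z^{\mathcal E}$.

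By (21) and the variational formula for relative entropy, $\bar f\,\|\nabla\log\bar f\|^2\le(C/L)\,\mathrm{Ent}_{P_z^{\mathcal E}}(f)$. The log-Sobolev inequality now gives
$$\mathrm{Ent}_\pi(\bar f)\le\frac CL\int\mathrm{Ent}_{P_z^{\mathcal E}}(f)\,\pi(dz)\le\frac CL\,\mathrm{Ent}(f).$$
The other half of the sweep cannot increase relative entropy. Each sweep therefore reduces it by a factor of at least $e$. Initially it is at most $4M^2+\log2$, by the log-Sobolev inequality for $\pi_1$ and the bound $\|\hat Y-\nabla U\|\le2M$. The total error is at most $CKLe^{-cL}\le\delta'$. ∎

### B.4 Proof of Proposition 3.6

**Labels.** By Lemma A.1, $\|\mathbf G\|\le2n_1$ except with negligible probability. In that case $s^2\|\mathbf G\|\le5\ell^{-15/2}\le\ell^{-7}=\sigma^2$. Up to negligible error, the labelled points are therefore i.i.d. copies of $(y,\eta_k[y]+\sigma G)$ with $y\sim q$. The vector $W$ is not used again.

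The recursion (11) requests at most $CN\ell^3$ copies of (10). The expected number of labels consumed is at most $CN\ell^3\varepsilon^4\le n_1/2$. The supply runs out with negligible probability, so we may treat it as an infinite i.i.d. sequence. Each copy of (10) costs at most $\ell+2$ calls, which gives the stated count.

**One step.** Suppose that $Z=1+q(w[\cdot]^2)\le C$. Without truncation, $\hat Z$ is geometric with mean $Z$, and truncation changes its mean negligibly. Since $q_w=(1+w[\cdot]^2)q/Z$, we have, up to negligible error,
$$N^{-1/2}\,\mathbb EY_w=b-B(\eta_k)+q(\chi\chi^\top)w.$$
Also,
$$\|Y_w\|\le\sqrt{6N\lambda}\,(1+\ell+C\varepsilon^{-2})\le CN.$$
Each of the three terms inside the bracket in (10) has second-moment matrix at most $Cq(\chi\chi^\top)$. For the last term, this uses $\varepsilon^{-4}g^2\le C$. Hence $\mathbb EY_wY_w^\top\preceq CNI$.

By Proposition 3.5, as long as $Z\le C$, we can couple (11) with negligible failure probability to
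$$w_j=\Delta w_{j+1}+B(\eta_k)+N^{-1/2}(G_j+a_jG),\tag{22}$$
where $G,G_0,\dots,G_{\ell-1}$ are independent standard Gaussian vectors.

**The condition on $Z$.** The function $A(u)=\sum a_ju^j$ is holomorphic on the unit disc and bounded there by $\sqrt{3\ell}$. Thus $|a_j|\le\sqrt{3\ell}$. Under (22), $w_j$ has mean $(I-\Delta^{\ell-j})\eta_{k+1}$, of norm at most $7$, and covariance at most $(C\ell/N)I$.

For its centred part $w^\circ$, the quantity $q(w^\circ[\cdot]^2)$ is a nonnegative Gaussian quadratic form with mean at most $C\ell\lambda/N\le C\ell^{-11}$. It exceeds $1$ with negligible probability. So $Z\le C$ throughout, except with negligible probability.

**The output.** Under (22), $w_0$ is Gaussian with mean $(I-\Delta^\ell)\eta_{k+1}$ and covariance
$$\frac1N\Big[\sum_{j<\ell}\Delta^{2j}+\Big(\sum_{j<\ell}a_j\Delta^j\Big)^2\Big].$$
By the definition of $A$, the scalar version of the bracket differs from $2\ell$ by at most $C\ell|u|^\ell$ when $|u|\le1/4$. The covariance is therefore $s^2(I+E)$, with $\|E\|_F\le C4^{-\ell}\|\Delta\|_F\le C\lambda4^{-\ell}$. The mean is within $5\cdot4^{-\ell}$ of $\eta_{k+1}$. The formula for the relative entropy of two Gaussians and Pinsker's inequality complete the proof. ∎

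### B.5 Proof of Theorem 3.1

By Propositions 3.3, 3.4 and 3.6, the final $W$ is within negligible total variation of $\mathsf N(\eta^*,s^2I)$, conditionally on a successful pilot stage. Up to negligible error, the last labelled points are thus i.i.d. copies of $(y,\eta^*[y]+\sigma G)$.

When $|\eta^*[y]|\le3\varepsilon$, the probability of accepting $y$ differs negligibly from $\frac12e^{\eta^*[y]}$. By Proposition 3.4, the sub-probability law of an accepted point is negligibly far from $\mu^*/2$. Since $n_1\ge4n+\ell^3$, fewer than $n$ points are accepted with negligible probability. The output law is therefore negligibly far from $(\mu^*)^{\otimes n}$.

On every run, the number of calls is at most $\ell T+N+CN\ell^5+n_1\le C(n+\lambda)\ell^{17}$. The lower bound follows from Proposition 4.1. ∎

### B.6 Proof of Theorem 3.2

Constants in this proof may depend on $\alpha$. We reduce to a sequence of quadratic problems.

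**An unknown linear term.** Suppose that the reward (2) has an additional term $\lambda\langle\mathbb EY_0,\mu(\phi)\rangle$, where $\|Y_0\|\le(N\lambda)^{-1/2}$. We claim that $C\ell^4$ independent copies of $Y_0$ suffice to run Algorithm 1 with negligible error.

The new term moves $\theta^*$ by at most $\lambda\|\mathbb EY_0\|\le\ell^{-6}$. By Remark B.1, the pilot may ignore it. In (7), it adds $\hat H^{-1/2}(\mathbb EY_0,0)$ to $b$. To account for this, subtract $\beta'N^{3/2}\hat H^{-1/2}(Y_0,0)$ from (10), where $\beta'\sim\mathrm{Bernoulli}(1/N)$. This vector has norm at most $\sqrt3N$ and second-moment matrix at most $3NI$, so Section B.4 applies unchanged. The algorithm uses at most $CN\ell^4$ copies of (10), and hence at most $C\ell^4$ copies of $Y_0$ except with negligible probability.

**Quadratic models.** For $\alpha I\preceq S\preceq I$, let $\mu_{S,y}$ be the target for the reward $-\lambda(\frac12\langle v,Sv\rangle+\langle y,v\rangle)$, where $v=\mu(\phi)$. This has the form (2) with features $S^{1/2}\phi$. Write $m_{S,y}=\mu_{S,y}(\phi)$. The tilt is $-\lambda(Sm_{S,y}+y)$, so monotonicity of $m$ gives
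$$\|m_{S,y}-m_{S,y'}\|\le\|S^{-1}\|\,\|y-y'\|.$$
In particular, a negligible change in $y$ changes $\mu_{S,y}$ negligibly.

The map $v\mapsto m_{I,\nabla F(v)-v}$ is a $(1-\alpha)$-contraction of the unit ball. Its fixed point $v^*$ satisfies $v^*=m(-\lambda\nabla F(v^*))$, so $v^*=\mu^*(\phi)$ by concavity. Put $n'=\lceil(n+\lambda)\ell^{21}\rceil$. Iterate this map $\ell$ times, estimating each mean from $n'$ outputs of Algorithm 1. By Pinelis's inequality, the result $v_0$ satisfies $\|v_0-v^*\|\le\varrho:=C\sqrt{\ell/n'}$ except with negligible probability.

**Refinement.** Condition on such a $v_0$. Put $S=\nabla^2F(v_0)$, $y_0=\nabla F(v_0)-Sv_0$ and $E(v)=\nabla F(v)-Sv-y_0$. For complex $v$ near $v_0$, Cauchy's estimates give $\|E(v)\|\le C\|v-v_0\|^2$ and $\|E'(v)\|\le C\|v-v_0\|$. Define
$$\mu_{k+1}=\mu_{S,\,y_0+E(v_k)},\qquad v_{k+1}=\mu_{k+1}(\phi).$$
This iteration fixes $v^*$, and it contracts the ball of radius $\varrho$ about $v^*$ by a factor $C\varrho\le1/e$. So $\mu_\ell$ is negligibly far from $\mu^*$.

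We generate $n''=\ell^6n'$ independent samples from each $\mu_k$ in turn. Since $E(v_0)=0$, Algorithm 1 samples $\mu_1$ directly. Given samples from $\mu_k$, form $\ell$ independent block means $\hat v_j$ of size $n'$, and project each onto the ball of radius $4\varrho$ about $v_0$. The projection changes their means negligibly. By Lemma A.2,
$$Y_0=-S^{-1/2}\operatorname{Re}E\Big(\sum_jc_j\hat v_j\Big)$$
has mean negligibly far from $-S^{-1/2}E(v_k)$. Its norm is at most $C\ell/n'$.

For sample size $n''$, the parameter $N$ is at most $3n'\ell^{18}$, so $\|Y_0\|\le(N\lambda)^{-1/2}$. The required $C\ell^4$ copies of $Y_0$ use at most $C\ell^5n'\le n''$ samples. The first part of the proof therefore yields $n''$ samples from $\mu_{k+1}$, with negligible joint error. The errors add over the $\ell$ stages, and the total cost is at most $C(n+\lambda)\ell^{45}$. ∎

### B.7 Proofs of Proposition 4.1 and Theorem 4.2

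**The bound $n$.** Take $\phi=0$, and let $p$ be uniform on $5n^2$ independent uniform points of $[0,1]$. Given the run, the unreturned points have an absolutely continuous law. An output that was not an oracle answer is therefore almost surely outside the support of $p$. With fewer than $n$ calls, the output is almost never a list of $n$ distinct support points. Under $p^{\otimes n}$, that event has probability at least $0.9$. This proves the first bound, which also implies the second when $\lambda<256$.

**A hard family.** Let $d=\lfloor\lambda/4\rfloor\ge64$ and $0<u\le1$. On points $x=(i,\varsigma,s)\in[d]\times\{\pm1\}\times\{\pm1\}^d$, define
$$\phi(x)=\tfrac12\big(\varsigma e_i+s/\sqrt d\big),\qquad p^a(x)\propto\exp\big(b\langle a,s\rangle/\sqrt d\big),\qquad a\in\{\pm1\}^d.$$
Choose the scalar $b$ so that
$$\sqrt d\,\tanh\big((b-u)/\sqrt d\big)=4ud/\lambda+\tanh u.$$
The right side is at most $2u$, so $u\le b\le4u$. Under the tilt $\theta=-2ua$,
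$$m(\theta)=\frac a2\Big(-\frac{\tanh u}{d}+\frac1{\sqrt d}\tanh\frac{b-u}{\sqrt d}\Big)=\frac{2ua}\lambda .$$
Thus $\theta^*=-2ua$, and the $(i,\varsigma)$-marginal of $\mu^*$ is $e^{-u\varsigma a_i}/(2d\cosh u)$.

Let $a^i$ be $a$ with its $i$th sign reversed. For every reward $r$, the function $\log(p^a_r/p^{a^i}_r)$ takes values in an interval of length $w=16u/\sqrt d$. Let $P_a$ be the law of a run with $Q$ calls, and let $L_i=\log(dP_a/dP_{a^i})$. By Hoeffding's lemma, each call contributes conditional mean at most $w^2/8$ to $L_i$, and
$$\mathbb E_aL_i\le Qw^2/8,\qquad\mathbb E_ae^{tL_i}\le e^{Qw^2(t+t^2)/8}\quad(t\ge0).\tag{23}$$

**The bound $\lambda/\log\lambda$.** Take $u=1$ and $Q\le cd/\log d$. Then (23) gives $P_a(L_i>0.1)\le0.1/d$. Let $(I,\varsigma)$ be the first two coordinates of the output. Changing measure from $P_a$ to $P_{a^i}$ and averaging over uniform $a$ gives
$$\mathbb P(I=i,\ \varsigma=-a_i)\le e^{0.1}\,\mathbb P(I=i,\ \varsigma=a_i)+0.1/d.$$
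Under $\mu^*$, the event $\varsigma=-a_I$ has probability above $0.88$. A valid sampler gives it probability at least $0.63$. Summing over $i$ would then yield $0.63\le0.37e^{0.1}+0.1$, which is false. This proves Proposition 4.1. ∎

**Fitting methods.** Say that coordinate $i$ is *fitted* if $\hat\mu(i,-a_i)>e^u\hat\mu(i,a_i)$. The same frozen measure or reward cannot fit $i$ under both $a$ and $a^i$, because $w\le2u$.

If $Q\le cd/u^2$, then (23) and Pinsker's inequality give $\mathrm{TV}(P_a,P_{a^i})\le0.1$. For uniform $a$, the expected fraction of unfitted coordinates is then at least $0.45$. Hence, for some $a$, at least $d/12$ coordinates are unfitted with probability at least $0.4$.

For each coordinate,
$$\mu^*(i,-a_i)-e^u\mu^*(i,a_i)=\frac{e^u-1}{2d\cosh u}.$$
Each unfitted coordinate therefore contributes at least $u/(9d)$ to the $\ell_1$ distance between the marginals. With probability at least $0.4$, the $(i,\varsigma)$-marginals of $\hat\mu$ and $\mu^*$ are at total variation distance at least $u/216$. Taking $u=300\delta$ proves Part 1 of Theorem 4.2.

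For Part 2, we use identity testing (Valiant and Valiant, 2017). For any law on $k$ points, there is a test using $C\sqrt k/t^2$ samples that distinguishes it from every law at total variation distance at least $t$, with error probability at most $0.01$. Take $u^2=C\sqrt d/n\le1$, and apply this test to the $(i,\varsigma)$-coordinates. It rejects with probability at most $0.01$ under $(\mu^*)^{\otimes n}$. If $Q\le cd/u^2$, it rejects with probability at least $0.39$ under $\mathbb E[\hat\mu^{\otimes n}]$. A valid method must therefore have $Q\ge cd/u^2\ge c'n\sqrt\lambda$. ∎
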